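\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The complexity of denoising modulo $1$ samples to global optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ noisy modulo $1$ samples of a function on $[0,1]^d$ are observed on a grid. Cucuringu and Tyagi proposed to denoise them by least squares over $n$ copies of the unit circle, regularized by the Laplacian of the graph that joins grid points at distance at most $k$. They left open the complexity of this quadratically constrained quadratic program (QCQP), and whether the exponential dependence on $k$ in dynamic programming can be avoided. We answer both questions at inverse polynomial accuracy.

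For $d=1$ we give a deterministic algorithm that solves the QCQP globally in time $n^{O(\log n/\log\log n)}$, for all data, all $k$ and all regularization parameters. For a prescribed error per sample, its cost is linear in $n$ and quasi-polynomial in $k$. We then show that, under the Exponential Time Hypothesis, time $n^{\Omega(\log n/\log\log n)}$ is necessary. Under this hypothesis the univariate problem is thus neither NP-hard nor solvable in polynomial time, and its complexity is $n^{\Theta(\log n/\log\log n)}$. For every $d\ge 2$ we show that the problem is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

Self-reset analog-to-digital converters and radar interferometers record a signal only modulo a constant. A standard way to recover the signal is to denoise the modulo samples $y_i\in[0,1)$ first and to unwrap them afterwards. For the first stage, Cucuringu and Tyagi \cite{CT} represent the samples as points $z_i=\exp(2\pi\iota y_i)$ on the unit circle and propose to solve
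\begin{equation}\label{eq:intro}
\min_{|g_1|=\dots=|g_n|=1}\ \sum_{i}|g_i-z_i|^2+\lambda\sum_{\{i,j\}\in E}|g_i-g_j|^2 .
\end{equation}
Here $E$ joins grid points at distance at most $k$. The constraints are not convex, so \cite{CT} works with relaxations and with local methods.

\paragraph{Can the program itself be solved?}
Section 4 of \cite{CT} raises two questions. The first is the complexity of \eqref{eq:intro}. General quadratic programs over a product of circles are NP-hard \cite{ZH}, but here the quadratic form is fixed by $k$ and $\lambda$, and only the phases of the data are free. The second concerns univariate signals. The graph then has treewidth $k$, and dynamic programming over discretized angles takes time exponential in $k$. A footnote in \cite{CT} asks whether this is unavoidable. The first question is restated in \cite{FT,Ty}. Fanuel and Tyagi \cite{FT} showed that a semidefinite relaxation solves \eqref{eq:intro} when the noise and $\lambda$ are small enough. For arbitrary data and inverse polynomial accuracy, we know of no earlier algorithm that is subexponential in $k$, and of no hardness result for these graphs.

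\paragraph{Overview of approach and contributions.}
Call a coordinate of a minimizer \emph{soft} if the combined pull of its sample and its neighbors is weak, so that a small perturbation turns it by a large angle. All edges of \eqref{eq:intro} are attractive, so many soft coordinates in one clique could lower the objective by turning together. The total softness of a clique is therefore bounded by a constant, whatever its size. Our algorithm exploits this bound, and our reduction shows that the algorithm cannot be improved. The results are as follows.

\begin{enumerate}
\item For $d=1$, we find a feasible point within $\varepsilon n$ of the optimal value in $n\,K^{O(\log K/\log\log K)}$ operations, where $K$ is of order $k(1+\lambda)/\varepsilon$ (Theorem \ref{thm:alg}). The exponential dependence on $k$ is thus avoidable. Any inverse polynomial accuracy is reached in time $n^{O(\log n/\log\log n)}$ (Corollary \ref{cor:alg}).

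\item Under the Exponential Time Hypothesis (ETH), this running time is optimal up to the constant in the exponent (Theorem \ref{thm:lower}). The hard instances are instances of \eqref{eq:intro} as it stands, with no weights and with data of unit modulus.

\item For $d\ge2$ the problem is NP-hard. It can still be solved with an exponent governed by the number of \emph{cliques} in a separator of the graph, rather than the number of vertices (Theorem \ref{thm:multi}).
\end{enumerate}

\paragraph{Outline of paper.}
Section \ref{sec:setup} fixes the problem and the notation. Section \ref{sec:alg} describes the algorithm and Section \ref{sec:analysis} analyzes it. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:multi} treats multivariate functions. Related work is discussed in Section \ref{sec:related} and open questions in Section \ref{sec:concl}. Two steps of the reduction are proved in the appendices.

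\section{Problem setup}\label{sec:setup}

Let $V=\{1,\dots,m\}^d$, $n=m^d$ and $1\le k<m$. The graph $G=(V,E)$ joins distinct $i,j$ when $\|i-j\|_\infty\le k$. Let $A$ be its adjacency matrix \emph{with ones on the diagonal}, and put
\[
\deg_i=\textstyle\sum_jA_{ij},\qquad L=\diag(\deg)-A,\qquad \Delta=(2k+1)^d\ge\max_i\deg_i .
\]
Thus $L$ is the Laplacian of $G$. With $\calC_n=\{g\in\C^V:|g_i|=1\text{ for all }i\}$, program \eqref{eq:intro} reads
\begin{equation}\label{eq:qcqp}
F^\star=\min_{g\in\calC_n}F(g),\qquad F(g)=\|g-z\|_2^2+\lambda\, g^*Lg .
\end{equation}
The input consists of $m$, $k$ and rational numbers $\lambda>0$ and $y_i$. Nothing is assumed about the function or the noise that produced the samples.

We use ETH in the following form: there is $c_0>0$ such that no algorithm decides 3-SAT formulas with $u$ clauses in time $O(2^{c_0u})$. By the sparsification lemma \cite{IPZ}, this is equivalent to the usual statement in terms of the number of variables.

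\paragraph{Notation.}
We write $\iota=\sqrt{-1}$ and $[N]=\{1,\dots,N\}$. For $a,b\in\C$, let $\ip ab=\re(\bar ab)$ and $\Pi(a)=a/|a|$, with $\Pi(0)=1$. The map $\Pi$ acts on vectors entrywise. For $S\subset V$, let $\|x\|_S=\sum_{i\in S}|x_i|$. The first coordinate vector of $\R^d$ is $e_1$. The dimension $d$ is fixed, and implied constants may depend on it.

\section{A quasi-polynomial algorithm for the QCQP}\label{sec:alg}

Partition $V$ into cubes of side $k$, truncated at the boundary, and call them \emph{blocks}. Each block is a clique of $G$. The neighbors of a vertex in a block $B$ lie in the at most $3^d$ blocks that touch $B$, counting $B$ itself. The algorithm has two stages.
\begin{enumerate}
\item \textbf{Listing stage.} For each block we compute a list of vectors, one of which is very close to the restriction of a global minimizer.
\item \textbf{Stitching stage.} We choose the best combination of one vector from each list by dynamic programming.
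\end{enumerate}
Throughout, $\gh$ is a fixed global minimizer, unknown to the algorithm.

\subsection{Local fields at a minimizer}

For any $g^0$ and $g=g^0+\delta$ in $\calC_n$, expanding \eqref{eq:qcqp} gives
\begin{equation}\label{eq:expand}
\frac{F(g)-F(g^0)}{\lambda}=-2\sum_i\ip{z_i/\lambda+(Ag^0)_i}{\delta_i}-\delta^*A\delta,
\qquad -2\ip{g^0_i}{\delta_i}=|\delta_i|^2 .
\end{equation}
We call $v=z/\lambda+A\gh$ the \emph{local field}, and $1/|v_i|$ the \emph{softness} of vertex $i$.

\begin{lemma}\label{lem:soft}
For every $i$ we have $|v_i|\ge1$ and $\gh_i=\Pi(v_i)$. Every clique $B$ of $G$ satisfies
\[
\sum_{i\in B}\frac1{|v_i|}\le 2 .
\]
\end{lemma}

\begin{proof}
With the other coordinates fixed at $\gh$, the function $F/\lambda$ equals $-2\ip{v_i-\gh_i}{g_i}$ plus a constant. So $v_i-\gh_i$ is a nonnegative multiple of $\gh_i$, which proves the first claim. Now \eqref{eq:expand} becomes
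\begin{equation}\label{eq:excess}
\frac{F(\gh+\delta)-F^\star}{\lambda}=\sum_i|v_i|\,|\delta_i|^2-\delta^*A\delta .
\end{equation}
Letting $\gh+\delta$ tend to $\gh$ in $\calC_n$ shows that the right side is nonnegative for every tangent vector $\delta$. If $\delta$ is supported on $B$, then $\delta^*A\delta=|\sum_i\delta_i|^2$. For $e\in\{1,\iota\}$, take
\[
\delta_i=\frac{\ip{\iota\gh_i}{e}}{|v_i|}\,\iota\gh_i\quad(i\in B),
\qquad\text{and let}\qquad \chi(e)=\sum_{i\in B}\frac{\ip{\iota\gh_i}{e}^2}{|v_i|}.
\]
Both $\sum_i|v_i||\delta_i|^2$ and $\ip{e}{\sum_i\delta_i}$ equal $\chi(e)$. Hence $\chi(e)\ge\chi(e)^2$, that is, $\chi(e)\le1$. Finally, $\chi(1)+\chi(\iota)=\sum_{i\in B}1/|v_i|$.
\end{proof}

Softness controls how an error in the field affects the solution. For every $a\in\C$,
\begin{equation}\label{eq:proj}
|\Pi(a)-\gh_i|\le\Big|\Pi(a)-\frac a{|v_i|}\Big|+\frac{|a-v_i|}{|v_i|}\le\frac{2|a-v_i|}{|v_i|}
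\end{equation}
(compare \cite[Proposition 3.3]{LYS}). We will also use the following \emph{greedy partition}. A sequence of nonnegative weights with sum at most $2$ can be cut into at most $4/w+1$ intervals, each of which is a singleton or has weight at most $w$. Indeed, if each interval is extended as far as this rule allows, then any two consecutive intervals weigh more than $w$.

\subsection{Two subroutines}

The first subroutine improves an approximation on one block. It branches, but the number of branches does not depend on $k$.

\begin{lemma}[\textsc{Refine}]\label{lem:refine}
Let $\rho>0$, $0<\theta\le1/2$, and let $g$ be given on the blocks touching a block $B$. One can compute a list of $\exp(O(\theta^{-2d}\log(1/\theta)))$ vectors on $B$ with entries of unit modulus, in time polynomial in $k$ and the length of the list, with the following property. If $\|g-\gh\|_{B'}\le\rho$ for every block $B'$ touching $B$, then some $g'$ in the list has $\|g'-\gh\|_B\le\theta\rho$.
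\end{lemma}

\begin{proof}
Put $\bar\rho=3^d\rho$ and $\tau=3^{-d}\theta/(8+16d)$. On $B$, compute
\[
\widetilde v=z/\lambda+Ag,\qquad w_i=1/(|\widetilde v_i|+\bar\rho).
\]
Assume the hypothesis on $g$. The unknown correction $e=v-\widetilde v=A(\gh-g)$ has $|e_i|\le\bar\rho$ on $B$. Therefore
\begin{equation}\label{eq:weights}
\frac1{|v_i|+2\bar\rho}\le w_i\le\frac1{|v_i|},
\end{equation}
and $\sum_{i\in B}w_i\le2$ by Lemma \ref{lem:soft}. If the last inequality fails, we return the empty list.

Along each axis, use the greedy partition to cut $B$ into $O(\tau^{-2})$ slabs, each of thickness one or of weight at most $\tau^2$. The slabs define $O(\tau^{-2d})$ cells. The list consists of all vectors $\Pi(\widetilde v+e')$, where $e'$ is constant on each cell and takes its values in a $\tau\bar\rho$-net of the disc $\{|a|\le\bar\rho\}$. It has the stated length.

Choose a representative in each cell, and let $c(i)$ be the representative of the cell of $i$. Fix $j$. If $A_{ij}\ne A_{c(i)j}$, then $i$ lies in a slab that is split by a face of the cube of radius $k$ around $j$. There are at most $2d$ such slabs, and none has thickness one. Hence
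\[
\sum_{i\in B}w_i|e_i-e_{c(i)}|\le\sum_j|\gh_j-g_j|\sum_{i\in B}w_i|A_{ij}-A_{c(i)j}|\le2d\tau^2\bar\rho .
\]
So the set $S=\{i\in B:|e_i-e_{c(i)}|>\tau\bar\rho\}$ has weight at most $2d\tau$.

Let $e'_i$ be the net point nearest to $e_{c(i)}$, and let $g'=\Pi(\widetilde v+e')$. For $i\notin S$, inequality \eqref{eq:proj} gives $|g'_i-\gh_i|\le4\tau\bar\rho/|v_i|$. For $i\in S$, inequalities \eqref{eq:proj} and \eqref{eq:weights} give
\[
|g'_i-\gh_i|\le\min\{2,\,4\bar\rho/|v_i|\}\le 8\bar\rho\,w_i .
\]
Summing, $\|g'-\gh\|_B\le(8+16d)\tau\bar\rho=\theta\rho$.
\end{proof}

For the rest of this section let $d=1$. The blocks are $B_j=\{(j-1)k+1,\dots,jk\}\cap V$ for $j\in\Z$, where empty blocks are allowed. The second subroutine recovers $\gh$ between two known blocks without branching, given a constant number of guesses per block.

Let $0<\eta\le1$. An \emph{$\eta$-sketch} of a block is a partition of the block into at most $33$ intervals, called \emph{pieces}, together with a number $s_I\in\eta(\Z+\iota\Z)$ of modulus at most $k+1$ for each piece $I$. The sketch is \emph{correct} if
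\[
\Big|s_I-\sum_{i\in I}\gh_i\Big|\le\eta\ \text{ for every piece},\qquad
\sum_{i\in I}\frac1{|v_i|}\le\frac18\ \text{ for every piece with }|I|\ge2 .
\]
A block has $(2k/\eta)^{O(1)}$ sketches. By Lemma \ref{lem:soft} and the greedy partition, one of them is correct.

\begin{lemma}[\textsc{Fill}]\label{lem:fill}
Suppose we are given correct $\eta$-sketches of $B_a,\dots,B_b$, and a vector $g$ with $\|g-\gh\|_{B}\le\rho$ for $B\in\{B_a,B_b\}$, where $\rho\ge\eta$. In $O((b-a)k^2\log(2k/\eta))$ operations we can compute entries $g_i$ of unit modulus such that $\|g-\gh\|_{B_j}\le804\rho$ for all $a<j<b$.
\end{lemma}

\begin{proof}
Keep $g$ fixed on $B_a\cup B_b$, and start from $g=z$ on the blocks in between. For $i$ in those blocks, let $\Sigma_i(g)$ be the sum of $s_I$ over the pieces contained in $[i-k,i+k]$, plus the sum of $g_j$ over the remaining vertices of that interval. Iterate the simultaneous update
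\[
g_i\leftarrow\Pi\big(z_i/\lambda+\Sigma_i(g)\big).
\]
Let $\zeta$ be the maximum of $\|g-\gh\|_I$ over the pieces with $|I|\ge2$, or zero if there are none. The remaining vertices above lie in at most two such pieces, so
\[
|\Sigma_i(g)-(A\gh)_i|\le2\zeta+99\eta .
\]
By \eqref{eq:proj}, one update replaces $\zeta$ by at most $\max\{\rho,\ \zeta/2+25\eta\}$. After $\lceil\log_2(2k/\eta)\rceil+1$ updates we have $\zeta\le51\rho$. By \eqref{eq:proj} and Lemma \ref{lem:soft}, one more update leaves an error of at most $4(102\rho+99\eta)\le804\rho$ on each block.
\end{proof}

\subsection{Main algorithm}

For a tolerance $\varepsilon\in(0,1]$, define
\begin{equation}\label{eq:K}
K=16\Delta(1+\lambda)/\varepsilon,\qquad \ell=\log K .
\end{equation}
To build the list for $B_j$, Algorithm \ref{alg:main} starts from a window around $B_j$ and shrinks it by one block on each side per round. Each round gains a factor $\ell^{1/3}$ in accuracy. It branches only on the two outermost blocks, and \textsc{Fill} passes the gain on to the interior.

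\begin{algorithm}[ht]
\caption{Global minimization of \eqref{eq:qcqp} for $d=1$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $z$, $k$, $\lambda$, $\varepsilon$.
\State Put $\rho_t=2k\ell^{-t/3}$, and let $r$ be the least integer with $\rho_r\le1/K$.
\State Put $\theta=\ell^{-1/3}/804$ and $\eta=\rho_r/804$.
\Statex \textsc{// Stage 1: Listing.}
\For{each nonempty block $B_j$ and each choice of $\eta$-sketches of $B_{j-r},\dots,B_{j+r}$}
\State Set $g=z$ on these blocks.
\For{$t=1,\dots,r$}
\State Apply \textsc{Refine} with $(g,\rho_{t-1},\theta)$ to $B_{j-r+t}$ and $B_{j+r-t}$, and branch over all outputs.
\State In each branch, apply \textsc{Fill} to the blocks between these two.
\EndFor
\State Add the final vector on $B_j$ from every branch to the list $\calL_j$.
\EndFor
\Statex \textsc{// Stage 2: Stitching.}
\State \textbf{Output:} a minimizer of $F$ over $\prod_j\calL_j$, found by dynamic programming.
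\end{algorithmic}
\end{algorithm}

\section{Analysis for univariate functions}\label{sec:analysis}

\begin{theorem}\label{thm:alg}
Let $d=1$. For all $z\in\calC_n$, $k\ge1$, $\lambda>0$ and $\varepsilon\in(0,1]$, Algorithm \ref{alg:main} returns $g\in\calC_n$ with $F(g)\le F^\star+\varepsilon n$. With $K$ as in \eqref{eq:K}, it uses
\[
n\,K^{O(\log K/\log\log K)}
\]
arithmetic operations.
\end{theorem}

\begin{corollary}\label{cor:alg}
Let $d=1$ and fix $a>0$. A point $g\in\calC_n$ with $F(g)\le F^\star+n^{-a}$ can be found in $n^{O(\log n/\log\log n)}$ operations, uniformly in $z$, $k$ and $\lambda$.
\end{corollary}

We make two remarks before the proofs.
\begin{enumerate}
\item Dynamic programming over discretized angles has $K^{O(k)}$ states per block. The theorem replaces $k$ in this exponent by $\log K/\log\log K$.
\item The bounds carry over to bit operations. We may assume $\lambda\ge1/K$, since otherwise $g=z$ has $F(g)\le\varepsilon n$. Inequality \eqref{eq:proj} holds for any approximate field, so it is enough to round the input and the entries of all computed vectors to accuracy $K^{-O(1)}$.
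\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Fix $j$ and consider a choice of correct sketches. We claim that after round $t$, some branch has
\[
\|g-\gh\|_{B_{j'}}\le\rho_t\qquad\text{whenever }|j'-j|\le r-t .
\]
This is clear for $t=0$, as $\rho_0=2k$. If it holds for $t-1$, then by Lemma \ref{lem:refine} some branch has error at most $\theta\rho_{t-1}=\rho_t/804$ on both blocks $B_{j\pm(r-t)}$. Since $\rho_t/804\ge\eta$, Lemma \ref{lem:fill} gives the claim for $t$.

Hence $\prod_j\calL_j$ contains a point $\gh+\delta$ with $\|\delta\|_\infty\le1/K$. We have $\lambda|v_i|\le1+\lambda\Delta$, and the spectral norm of $A$ is at most $\Delta$. So \eqref{eq:excess} gives
\begin{equation}\label{eq:final}
F(\gh+\delta)-F^\star\le(1+2\lambda\Delta)\,n/K^2\le\varepsilon n .
\end{equation}
The output is at least as good as this point.

For the running time, note that $r=O(\ell/\log\ell)$ and $k/\eta=K^{O(1)}$. There are thus $K^{O(r)}$ choices of sketches for each $j$. Each of the at most $2r$ calls to \textsc{Refine} along a branch has $\exp(O(\ell^{2/3}\log\ell))=K^{O(1)}$ outputs. So $\calL_j$ has $K^{O(r)}$ elements and is computed in $K^{O(r)}$ operations. Finally, $F$ is a sum of terms that each involve at most two consecutive blocks. Stage 2 is therefore a shortest path problem, and costs $nK^{O(r)}$ operations.
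\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alg}]
If $\lambda\le16n^{2a+4}$, apply the theorem with $\varepsilon=n^{-a-1}$. Otherwise return the best constant vector, whose entries are $\Pi(\sum_iz_i)$. Indeed, $\lambda\gh^*L\gh\le F^\star\le4n$ implies $|\gh_i-\gh_1|\le2n/\sqrt\lambda$ for all $i$. So the constant vector with entries $\gh_1$ has value at most $F^\star+4n^2/\sqrt\lambda\le F^\star+n^{-a}$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d=1$ and assume ETH. There is $c>0$ such that no algorithm computes $F^\star$ to within $n^{-2}$ in time $O(n^{c\log n/\log\log n})$. This holds even for instances with $k\ge\sqrt n$ and $1/3\le\lambda k\le1$.
\end{theorem}

In the hard instances almost all samples have $z_i\approx1$, and they behave like an elastic medium. A few \emph{defects} have $z_i\approx-1$, so that their data term nearly cancels the pull of their neighbors. A cluster of defects can store one of many labels. Different clusters interact through the medium, and the interaction kernel is singular at distances that are multiples of $k$. The singularities give each pair of clusters a private channel. Across $r$ blocks the channel has strength $r^{-O(r)}$, which is the source of the factor $\log\log n$.

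We give the construction in any dimension, since it is used again in Section \ref{sec:multi}.

\subsection{Three auxiliary problems}

Let $\beta_1$ be the indicator of $[-1,1]$, and let $\beta_{q+1}(x)=\frac12\int_{x-1}^{x+1}\beta_q$. For $q\ge2$, induction gives the B-spline formula
\begin{equation}\label{eq:spline}
\beta_q(x)=\frac{2^{1-q}}{(q-1)!}\sum_{i=0}^q(-1)^i\binom qi(q-2i-x)_+^{q-1}.
\end{equation}
The function $\beta_q$ takes values in $[0,1]$. It is positive on $(-q,q)$ and vanishes outside $[-q,q]$, and $\beta_q\le\beta_3(0)=3/4$ for $q\ge3$. Since $\beta_{q+1}'(x)=\frac12(\beta_q(x+1)-\beta_q(x-1))$, all derivatives of $\beta_q$ are bounded by $1$ away from the integers. The kernel of the medium will be
\begin{equation}\label{eq:R}
R(x)=\sum_{q\ge2}2^{1-q}\prod_{c=1}^d\beta_q(x_c),\qquad x\in\R^d .
\end{equation}
It is even and Lipschitz, and $0\le R(x)\le\min\{7/8,\ 2^{2-\|x\|_\infty}\}$. For finitely supported signed measures we write $R(\sigma,\sigma')=\iint R(x-x')\,d\sigma(x)\,d\sigma'(x')$.

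A \emph{layout} is a set of centers $c_1,\dots,c_s\in\Z^d$ at pairwise $\ell_\infty$ distance at least $D$. Here $D\ge4$ is an integer constant, so large that every layout satisfies
\begin{equation}\label{eq:D}
\sum_{j'\ne j}R(c_j-c_{j'})\le0.01\qquad\text{for all }j .
\end{equation}
The \emph{window} of center $j$ is the segment $c_j+[0,\frac14]e_1$. Each of the following problems comes with a layout.

\begin{enumerate}
\item \textbf{Consistency problem.} There are $N\ge2$ labels and $M\ge2$ constraints. A constraint $e$ consists of two centers $j\ne j'$ and two maps $\phi_e,\phi'_e:[N]\to[N]$. The task is to decide whether there are labels $l_1,\dots,l_s\in[N]$ with $\phi_e(l_j)=\phi'_e(l_{j'})$ for every $e$. The problem has \emph{range} $r$ if, for each constraint, the vector $x=c_j-c_{j'}$ satisfies
\begin{equation}\label{eq:range}
2\le x_1\le r,\qquad \prod_{c=2}^d\beta_{x_1}(x_c)\ge\pi_0 .
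\end{equation}
Here $\pi_0\in(0,1]$ is a constant. For $d=1$ the second condition is void.

\item \textbf{Selection problem.} For each center $j$ and label $l\in[N]$ we are given a cost $U_j(l)$ and a signed measure $\sigma_{j,l}$ of total mass zero. The measure consists of finitely many atoms in the window of $j$, with weights in $[-1,1]$. The task is to minimize
\[
\Psi(l_1,\dots,l_s)=\sum_jU_j(l_j)-\sum_{j\ne j'}R(\sigma_{j,l_j},\sigma_{j',l_{j'}}),
\]
where the second sum is over ordered pairs. The problem has \emph{size at most $P$} if $s$, $N$, the total number of atoms, and all $|U_j(l)|$ and $\|c_j\|_\infty$ are at most $P$.

\item \textbf{Defect problem.} Each center $j$ has a nonempty set $S_j$ of \emph{spins}. A spin $a\in S_j$ has a position $p_a$ in the window of $j$ and a field $h_a\in\C$. Positions may coincide. The task is to minimize, over unit complex numbers $g_a$,
\[
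H(g)=-2\sum_a\ip{h_a}{g_a}-\sum_j\Big|\sum_{a\in S_j}g_a\Big|^2-\sum_{a,b}R(p_a-p_b)\im g_a\im g_b .
\]
The problem has \emph{size at most $P$} if the number of spins and all $|h_a|$ and $\|c_j\|_\infty$ are at most $P$.
\end{enumerate}

\subsection{The reduction}

\begin{proposition}\label{prop:red}
Consider a consistency problem of range $r$ whose centers satisfy $\|c_j\|_\infty\le b$. In time $(bN)^{O(1)}(rM\log N)^{O(r)}$ one can construct an instance of \eqref{eq:qcqp} and a threshold such that comparing any $n^{-2}$-approximation of $F^\star$ with the threshold decides the problem. The instance has $m\le k^2$ and $1\le\lambda\Delta\le2$.
\end{proposition}

The proof passes through the three problems in order. The first step builds the channels.

\begin{lemma}\label{lem:channels}
Under the assumptions of Proposition \ref{prop:red}, one can construct a selection problem and a number $\gamma>0$ such that $\min\Psi\le0.01\gamma$ if the constraints can be satisfied, and $\min\Psi\ge0.99\gamma$ otherwise. The size of the problem, the number $1/\gamma$ and the construction time are at most $(bN)^{O(1)}(rM\log N)^{O(r)}$.
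\end{lemma}

\begin{proof}
Put
\[
p=r+1+\lceil\log_2N\rceil,\qquad \tau=\frac{\pi_0}{100pM},\qquad \Gamma=4^{-p}\tau^{2r},\qquad\gamma=\Gamma/N^2 .
\]
The \emph{antenna} $\omega_x$ at $x\in\R^d$ is the measure with weight $(-1)^i2^{-p}\binom pi$ at $x+i\tau e_1$, for $0\le i\le p$. It has total mass zero. By Vandermonde's identity,
\begin{equation}\label{eq:antenna}
R(\omega_x,\omega_{x'})=4^{-p}\sum_{i=-p}^p(-1)^i\binom{2p}{p+i}R(x-x'+i\tau e_1).
\end{equation}
The sum is a finite difference of order $2p$. Number the constraints $e=1,\dots,M$. To the constraint $e$ between $j$ and $j'$ assign the two antennas
\[
\omega_e=\omega_{c_j+(o_e+(p-1)\tau)e_1},\qquad \omega'_e=\omega_{c_{j'}+o_ee_1},\qquad o_e=\frac e{5M}.
\]
They lie in the windows of $j$ and $j'$.

\emph{Antennas of different constraints.} Their offsets differ by at least $1/(5M)>2p\tau$. So the first coordinates of the points in \eqref{eq:antenna} lie strictly between two consecutive integers. There all derivatives of $R$ in the direction $e_1$ are bounded by $1$. The interaction \eqref{eq:antenna} is therefore at most $4^{-p}\tau^{2p}$ in absolute value.

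\emph{The two antennas of one constraint.} Let $x=c_j-c_{j'}$ and $a=x_1$. The first coordinates of the points in \eqref{eq:antenna} are $a-\tau,a,\dots,a+(2p-1)\tau$. Only the first of these is less than $a$, and its coefficient is $\pm1$.

Define $\widetilde R$ by replacing the first factor $\beta_q$ in each term of \eqref{eq:R} by the polynomial that agrees with it on $[a,a+1]$. By Taylor expansion at $a$, all derivatives of these polynomials are bounded by $3$ on $[a-1,a+1]$. So the finite difference of $\widetilde R$ is at most $3\tau^{2p}$ in absolute value. The function $R-\widetilde R$ vanishes at all the points except the first. By \eqref{eq:spline}, its value there is
\[
\sum_{i\ge0}(-1)^i\binom{a+2i}{i}\frac{(\tau/4)^{a+2i-1}}{(a+2i-1)!}\prod_{c=2}^d\beta_{a+2i}(x_c)
\ \ge\ \frac{(\tau/4)^{a-1}}{(a-1)!}\,(\pi_0-\tau^2)\ \ge\ 50\,\tau^{2r-1}.
\]
The first inequality uses \eqref{eq:range} for $i=0$, and the bound $\binom{a+2i}i/(a+2i-1)!\le2/(a-1)!$ for $i\ge1$. The second uses $\tau\le\pi_0/(100r)$. It follows that $\Gamma_e=R(\omega_e,\omega'_e)$ satisfies $|\Gamma_e|\ge\Gamma$.

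\emph{The selection problem.} Start from zero measures and zero costs. For each constraint $e$ between $j$ and $j'$ and each label $l$, add
\[
\frac{\phi_e(l)}N\,\omega_e\ \text{ to }\sigma_{j,l},\qquad
\frac{\Gamma}{\Gamma_e}\frac{\phi'_e(l)}N\,\omega'_e\ \text{ to }\sigma_{j',l},
\]
and add $\gamma\phi_e(l)^2$ to $U_j(l)$ and $\gamma\phi'_e(l)^2$ to $U_{j'}(l)$. Then every choice of labels satisfies
\[
\Big|\Psi-\gamma\sum_e\big(\phi_e(l_j)-\phi'_e(l_{j'})\big)^2\Big|\le4M^24^{-p}\tau^{2p}\le0.01\gamma .
\]
This gives the gap. The bounds on the size and on $1/\gamma$ follow from the choice of $p$ and $\tau$.
\end{proof}

The other two steps are proved in Appendices \ref{app:select} and \ref{app:medium}. In both, $P$ is an integer larger than a suitable constant.

\begin{lemma}\label{lem:select}
Given a selection problem of size at most $P$, one can construct in time $P^{O(1)}$ a defect problem of size $P^{O(1)}$ and a number $H_0$ such that $|\min H-H_0-\min\Psi|\le1/P$.
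\end{lemma}

\begin{lemma}\label{lem:medium}
Given a defect problem of size at most $P$, one can construct in time $P^{O(1)}$ an instance of \eqref{eq:qcqp} and a number $F_0$ such that $|(F^\star-F_0)/\lambda-\min H|\le1/P$. The instance has $P\le k$, $2k+1\le m\le k^2$ and $1\le\lambda\Delta\le2$.
\end{lemma}

These constructions involve irrational numbers. Each can be computed to any inverse polynomial accuracy in polynomial time. The optimal values are Lipschitz in the weights, fields and data, with polynomially bounded constants. We may therefore round these numbers, and in particular take the samples $y_i$ to be rational with $O(\log n)$ bits.

\begin{proof}[Proof of Proposition \ref{prop:red}]
Apply Lemma \ref{lem:channels}, and then Lemmas \ref{lem:select} and \ref{lem:medium} with size parameters at least $20/\gamma$. The number $(F^\star-F_0)/\lambda-H_0$ is then within $\gamma/10$ of $\min\Psi$. Since $\lambda\ge1/n$, an error of $n^{-2}$ in $F^\star$ changes this number by at most $1/n\le\gamma/20$. Comparing it with $\gamma/2$ decides the problem.
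\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a 3-SAT formula with $u$ clauses, and split them into $s=\lceil\sqrt{u/\log u}\,\rceil$ groups of at most $\lceil u/s\rceil$ clauses. Give group $j$ the center $c_j=Dj$. Its labels are the assignments to its variables that satisfy its clauses. If there are none, the formula is unsatisfiable. Otherwise repeat labels until there are $N=8^{\lceil u/s\rceil}$. For each pair $j>j'$, add a constraint whose two maps encode the values of the variables shared by the two groups.

This consistency problem has a solution exactly when the formula is satisfiable. It has $M\le s^2$ and range $r\le Ds$. Proposition \ref{prop:red} turns it into an instance with $k\ge\sqrt n$ and $1/3\le\lambda k\le1$. Both $n$ and the construction time are at most
\[
\exp\big(O(u/s+s\log u)\big)=\exp\big(O(\sqrt{u\log u})\big).
\]
Hence $(\log n)^2/\log\log n\le Cu$ for an absolute constant $C$. An algorithm as in the theorem would decide the formula in time $e^{cCu+o(u)}$. For small $c$ this contradicts ETH.
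\end{proof}

\section{Analysis for multivariate functions}\label{sec:multi}

A slab of thickness $k$ separates the grid. It contains $km^{d-1}$ vertices, but only $\lceil m/k\rceil^{d-1}$ blocks. The second number governs the running time.

\begin{theorem}\label{thm:multi}
Let $d\ge2$.
\begin{enumerate}
\item With $K$ as in \eqref{eq:K}, a point $g\in\calC_n$ with $F(g)\le F^\star+\varepsilon n$ can be found in $n\,K^{O(\lceil m/k\rceil^{d-1}\log K)}$ operations.
\item Computing $F^\star$ to within $n^{-2}$ is NP-hard, even when $1\le\lambda\Delta\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Group the blocks into layers according to their first coordinate. A layer has $q=\lceil m/k\rceil^{d-1}$ blocks. Put $\rho_t=2k^d2^{-t}$, and let $r=O(\ell)$ be the least integer with $\rho_r\le1/K$. To build the list for layer $j$, start from $g=z$. In round $t=1,\dots,r$, apply \textsc{Refine} with $(g,\rho_{t-1},1/2)$ to every block of the layers $j'$ with $|j'-j|\le r-t$, and branch over all outputs.

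By Lemma \ref{lem:refine} and induction, some branch has error at most $\rho_t$ on all these blocks after round $t$. A branch makes $O(qr^2)$ calls, each with $O(1)$ outputs. So the list has $\exp(O(q\ell^2))$ elements. Only consecutive layers interact, and we finish by dynamic programming and \eqref{eq:final}.

2. We reduce from the clique problem by the grid tiling construction \cite{Marx}. To decide whether a graph has a clique of size $w\ge2$, use the centers
\[
c_{(a,b)}=\big(2D(a+b),\ D(a-b),\ 0,\dots,0\big),\qquad a,b\in[w].
\]
The labels of $(a,b)$ are the ordered pairs of vertices that are equal if $a=b$ and adjacent if $a\ne b$, repeated so that all centers have equally many. Require the labels of $(a,b+1)$ and $(a,b)$ to have the same first vertex. Require the labels of $(a+1,b)$ and $(a,b)$ to have the same second vertex. Consistent labels exist exactly when there is a clique of size $w$.

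The centers in a constraint differ by $(2D,\pm D,0,\dots,0)$. So \eqref{eq:range} holds with the constants $r=2D$ and $\pi_0=\beta_{2D}(D)\beta_{2D}(0)^{d-2}$, and the reduction of Proposition \ref{prop:red} runs in polynomial time.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Denoising modulo samples}
Cucuringu and Tyagi \cite{CT} analyze a trust-region relaxation of \eqref{eq:qcqp}, and Tyagi \cite{Ty} proves that it reduces the error under Gaussian noise. The closest earlier result on solving \eqref{eq:qcqp} itself is that of Fanuel and Tyagi \cite{FT}. They show that the semidefinite relaxation is tight when the noise is small in $\ell_\infty$ and $\lambda\Delta$ is below a small constant. Condat \cite{Condat} gives an edgewise semidefinite relaxation, which in his experiments is often tight but not always. Under ETH, Theorem \ref{thm:lower} shows that no relaxation solvable in polynomial time is tight for all data, even for $d=1$.

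\subsection{Structured quadratic programs}
Small treewidth alone does not make exact continuous optimization easy. Del Pia and Khajavirad \cite{DK} show that box-constrained quadratic programs are NP-hard at treewidth two. Attractive convex interactions between ordered labels can be minimized by graph cuts \cite{Ish}, but the circle has no suitable order. For dense graphs, the weak regularity method \cite{FK} has a cost exponential in the inverse of the accuracy, so it does not reach inverse polynomial accuracy.

A known problem of quasi-polynomial complexity is the computation of approximate Nash equilibria \cite{LMM,Rub}. Reductions of size about $2^{\sqrt u}$ from 3-SAT are a standard route to lower bounds of this kind \cite{AIM}. The work in our reduction lies in realizing the constraints with one fixed band matrix. Simulating couplings on a fixed lattice by tuning local fields is an idea from Hamiltonian complexity \cite{SV}.

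\subsection{Stability bounds and determining modes}
Lemma \ref{lem:soft} is a version of the mean-field stability criterion. Physicists use arguments of this type to limit the number of small local fields in glassy systems \cite{MW}. Lemma \ref{lem:fill} is in the spirit of the determining modes of Foias and Prodi \cite{FP}. Entropy estimates for elliptic equations in cylinders \cite{MZ} suggested the form of the exponent in Theorem \ref{thm:alg}. No result from these papers is used in our proofs.

\section{Concluding remarks and future work}\label{sec:concl}
At inverse polynomial accuracy, the denoising program of \cite{CT} has complexity $n^{\Theta(\log n/\log\log n)}$ in one dimension under ETH, and is NP-hard in higher dimensions. These are worst-case statements, and the constants make Algorithm \ref{alg:main} impractical. The following questions are not addressed here.
\begin{itemize}
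\item Our running time is quasi-polynomial in $1/\varepsilon$. We do not know the complexity of the univariate problem at exponentially small error.
\item In Theorem \ref{thm:multi}, the radius $k$ of the hard instances grows with $n$. The proof does not cover a fixed radius such as $k=1$.
\item The hard instances are finely tuned. Under the random noise models of \cite{CT}, pruning the lists might give a polynomial expected running time for all $k$ and $\lambda$ when $d=1$.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:select}}\label{app:select}

After repeating labels and tripling $P$, we may index the labels by $l\in\{-N,\dots,N\}$. Put $U'_j(l)=U_j(l)+R(\sigma_{j,l},\sigma_{j,l})$. Then $|U'_j(l)|\le2P^2$, and
\[
\Psi=\sum_jU'_j(l_j)-R(\sigma,\sigma),\qquad\text{where }\sigma=\sum_j\sigma_{j,l_j}.
\]
Choose $t,Q,\Lambda,T$ so that each term of the sequence
\[
P,\quad 1/t,\quad Q,\quad \Lambda,\quad T
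\]
is a sufficiently large constant power of the preceding one. Put $\kappa=Q/\Lambda$, and round so that $Q$ and $(1-\kappa)T$ are even integers. We call a quantity \emph{negligible} if this choice makes it $O(P^{-3})$.

\paragraph{The spins.} Center $j$ receives three kinds of spins.
\begin{itemize}
\item \emph{Core spins.} There are $(1-\kappa)T$ of them, at position $c_j$. Half have field $\iota T$ and half have field $-\iota T$.
\item \emph{Signal spins.} For each label $l$ and each atom of $\sigma_{j,l}$, write the weight of the atom as $\sin\alpha$. Put one spin at its position, with field $\Lambda(te^{\iota\alpha}-l)$.
\item \emph{Barrier spins.} For each $l=-N,\dots,N-1$ there are $Q/2$ spins at position $c_j$ with the real field $-\Lambda\xi_l$, where $\xi_l=l+\frac12+(\gamma_{l+1}-\gamma_l)/(2Q)$.
\end{itemize}
The numbers $\gamma_l$ depend on $j$ and are defined as follows. For real $x$, let
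\[
\psi_j(x)=2\sum_{a\in S_j\text{ signal}}|x+h_a/\Lambda|,\qquad
V_{j,l}(x)=\Lambda\big[Q(x-l)^2+\gamma_l-\psi_j(x)\big].
\]
Choose $\gamma_l$ so that $\min_xV_{j,l}(x)=U'_j(l)$. This is a one-dimensional minimization. Since $\psi_j$ is $2P$-Lipschitz, $\gamma_l=O(P^2)$, and $\xi_l$ is within $1/4$ of $l+1/2$. The defect problem has size $P^{O(1)}$.

Call the signal and barrier spins \emph{satellites}, and let $S'_j$ be the set of satellites of center $j$. There are at most $Q^{3/2}$ satellites in all. We have
\begin{equation}\label{eq:wells}
\Lambda Qx^2-2\sum_{a\in S'_j}|h_a+\Lambda x|=\min_lV_{j,l}(x)+\text{const}.
\end{equation}
Indeed, after subtracting $\Lambda(Qx^2-\psi_j(x))$, both sides are continuous and piecewise linear, with breakpoints $\xi_l$ and slopes $-2\Lambda Ql$.

\paragraph{Each well encodes a label.} We have $V_{j,l}(x)\ge-2P^2+\Lambda(Q|x-l|^2-2P|x-l|)$. Therefore
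\begin{equation}\label{eq:local}
V_{j,l}(x)\le Q^5\quad\Longrightarrow\quad|x-l|\le3P/Q .
\end{equation}
For such $x$, every $a\in S'_j$ has $|h_a+\Lambda x|\ge\Lambda t/2$. The imaginary part of $\Pi(h_a+\Lambda x)$ is $0$ for a barrier spin, $\sin\alpha+O(P/(Qt))$ for a signal spin of label $l$, and $O(t)$ for any other signal spin.

Let $X_j$ and $Y_j$ be the sums of $g_a$ over the core spins and over the satellites of center $j$. The terms of $-H$ that are quadratic in the imaginary parts add up to
\[
\calT=\sum_j(\im X_j+\im Y_j)^2+\sum_{a,b}R(p_a-p_b)\im g_a\im g_b .
\]
Since each $\sigma_{j,l}$ has total mass zero, we obtain the following statement.
\begin{quote}
$(\ast)$ Suppose that for all $j$ we have $|x_j-l_j|\le3P/Q$ and $|\im X_j|\le1/\Lambda$, and that $|g_a-\Pi(h_a+\Lambda x_j)|\le Q^3\Lambda^{-1/2}$ for all $a\in S'_j$. Then $\calT-R(\sigma,\sigma)$ is negligible.
\end{quote}

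\paragraph{Decomposition of the energy.} Up to a constant, the field term of the core of center $j$ is $C_j=T\sum_a|g_a-\Pi(h_a)|^2$, summed over that core. The imaginary part of $g_a-\Pi(h_a)$ is nonpositive on one half of the core and nonnegative on the other, and its absolute value is $|g_a-\Pi(h_a)|^2/2$. Apply the Cauchy--Schwarz inequality to the real parts over the whole core, and to the imaginary parts over each half. This gives
\begin{equation}\label{eq:core}
C_j\ge\frac{(\re X_j)^2}{1-\kappa}+2(\im X_j)^2,\qquad C_j\ge2T|\im X_j| .
\end{equation}
Define
\begin{align}
\calE_j&=C_j-(\re X_j+\re Y_j)^2+\frac{(\re Y_j)^2}\kappa\nonumber\\
&=\Big[C_j-\frac{(\re X_j)^2}{1-\kappa}\Big]+\frac\kappa{1-\kappa}\Big(\re X_j-\frac{1-\kappa}\kappa\re Y_j\Big)^2\ \ge\ 2(\im X_j)^2 .\label{eq:Ej}
\end{align}
For real $x$ we have $2\Lambda x\re Y_j-\Lambda Qx^2\le(\re Y_j)^2/\kappa$, with equality at $x=\re Y_j/Q$. Also $-2\ip h{g_a}=-2|h|+|h|\,|g_a-\Pi(h)|^2$ for every $h\in\C$. Combining these facts with \eqref{eq:wells}, we find an explicit constant $H_0$ such that, for all $g$ and all real $x_1,\dots,x_s$,
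\begin{equation}\label{eq:decomp}
H(g)-H_0\le\sum_j\Big[\min_lV_{j,l}(x_j)+\calE_j+\sum_{a\in S'_j}|h_a+\Lambda x_j|\,\big|g_a-\Pi(h_a+\Lambda x_j)\big|^2\Big]-\calT .
\end{equation}
Equality holds when $x_j=\re Y_j/Q$ for all $j$.

\paragraph{Upper bound on $\min H$.} Take optimal labels $l_j$, and let $x_j$ minimize $V_{j,l_j}$. Set $g_a=\Pi(h_a+\Lambda x_j)$ for the satellites. Tilt the core spins away from $\pm\iota$ by equal amounts, so that $X_j=\frac{1-\kappa}\kappa\re Y_j$. Then $\im X_j=0$, and $\calE_j=O(X_j^4/T^2)$ is negligible. By \eqref{eq:local}, $(\ast)$ and \eqref{eq:decomp}, we get $\min H-H_0\le\min\Psi+1/P$.

\paragraph{Lower bound on $\min H$.} Let $g$ minimize $H$, and take $x_j=\re Y_j/Q$. By \eqref{eq:D} and $R(0)\le7/8$, the terms of $\calT$ that involve two core spins add up to at most $1.885\sum_j(\im X_j)^2$. The remaining terms are at most $4Q^{3/2}\sum_j|\im X_j|+2Q^3$. Hence
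\[
\calT\le1.9\sum_j(\im X_j)^2+Q^4\le0.95\sum_j\calE_j+Q^4 .
\]
The left side of \eqref{eq:decomp} is at most $O(P^2)$ by the upper bound, and $V_{j,l}\ge-2P^2$. So each of the three terms in each bracket of \eqref{eq:decomp} is at most $Q^5$.

Let $l_j$ attain the minimum in the first term. Then $|x_j-l_j|\le3P/Q$ by \eqref{eq:local}. The bound on the third term now gives $|g_a-\Pi(h_a+\Lambda x_j)|\le Q^3\Lambda^{-1/2}$. The bound on $\calE_j$ and \eqref{eq:Ej} give $|\re X_j|\le\Lambda^2$, and then $C_j\le3\Lambda^4$. By \eqref{eq:core}, $|\im X_j|\le1/\Lambda$. So $(\ast)$ applies, and equality in \eqref{eq:decomp} yields
\[
\min H-H_0\ge\sum_jU'_j(l_j)-R(\sigma,\sigma)-1/P\ge\min\Psi-1/P .
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:medium}}\label{app:medium}

Let $k$ be a sufficiently large constant power of $P$. In this appendix a quantity is \emph{negligible} if it is $O(P^{10}k^{-1/2})$. After a translation, take $V=\{-2Pk,\dots,2Pk\}^d$, and put
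\[
1/\lambda=\Delta-3P^2 .
\]
We first choose a reference point $g^0\in\calC_n$, and then the data.

\paragraph{Defects and ballast.} Order the $n_j$ spins of center $j$ by position. If $a$ is the $q$-th of them, give it the \emph{defect site} $i_a=\lfloor kp_a\rfloor+16Pq\,e_1$. The defect sites of one center lie on a line, are at least $16P$ apart, and form a clique. Also $i_a/k=p_a+O(P^2/k)$.

A \emph{ballast of mass $w\ge0$} is a run of consecutive sites in the direction $e_1$, of even length $b\ge8w$, on which $g^0$ alternates between $e^{\iota\alpha}$ and $e^{-\iota\alpha}$. The angle is given by $b(1-\cos\alpha)=w$, so $\cos\alpha\ge7/8$. A ballast lowers $(Ag^0)_i$ by exactly $w$ at every site $i$ adjacent to all of it.

For each $a\in S_j$, place a ballast of mass $w_a=P+\re h_a$ on each of the two runs
\[
i_a\pm\{k+1,\dots,k+16P\}\,e_1 .
\]
The site $i_a$ is adjacent to neither run. Every other defect site of center $j$ is adjacent to all of one run and to none of the other. Place one more ballast, of length $32P^2$ and mass $3P^2-n_j+P-\sum_{a\in S_j}w_a\in[0,4P^2]$, starting at $kc_j-\lfloor k/2\rfloor e_1$. All defect sites of center $j$ are adjacent to all of it.

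The runs and the defect sites are pairwise disjoint, and they have $O(P^3)$ sites in all. As $D\ge4$, no defect site is adjacent to a defect or ballast site of another center. Call the remaining sites \emph{regular}, and put $g^0_i=1$ at regular and defect sites. Then
\begin{equation}\label{eq:tuned}
(Ag^0)_{i_a}=1/\lambda+n_j+\re h_a\quad(a\in S_j),\qquad (Ag^0)_i=\deg_i+O(P^3)\quad(i\in V).
\end{equation}

\paragraph{The data.} At a defect site put $z_{i_a}=-\exp(-\iota\lambda\im h_a)$. By \eqref{eq:tuned},
\[
z_{i_a}/\lambda+(Ag^0)_{i_a}=h_a+n_j+O(\lambda P^2).
\]
At any other site put $u_i=\overline{g^0_i}\,(Ag^0)_i$ and
\[
\nu_i=\re u_i+\sqrt{\lambda^{-2}-(\im u_i)^2},\qquad z_i=\lambda\big(\nu_ig^0_i-(Ag^0)_i\big).
\]
Then $|z_i|=1$ and $z_i/\lambda+(Ag^0)_i=\nu_ig^0_i$. We have $\nu_i=\Delta+\deg_i+O(P^3)$ at regular sites, and $\nu_i=2\Delta\cos\alpha+O(P^3)$ at ballast sites. In both cases
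\begin{equation}\label{eq:dominant}
\nu_i\ge\deg_i+\Delta/2 .
\end{equation}

For $g\in\calC_n$, write $g_a$ for $g_{i_a}$. Split $g-g^0=\delta'+\delta$, where $\delta'$ is supported on the defect sites and $\delta$ on the others. By \eqref{eq:expand}, there is an explicit constant $F_0$ such that, up to a negligible error,
\begin{equation}\label{eq:split}
\frac{F(g)-F_0}\lambda=-2\sum_a\ip{h_a}{g_a}-\sum_j\Big|\sum_{a\in S_j}g_a\Big|^2+\Phi(\delta),
\end{equation}
where
\[
\Phi(\delta)=\sum_i\nu_i|\delta_i|^2-\delta^*A\delta-2\sum_i\ip{f_i}{\delta_i},\qquad f=A\delta' .
\]
Note that $\|f\|_\infty\le2P$ and $\|f\|_2\le2P\Delta^{1/2}$. We now fix the values $g_a$ and minimize over $\delta$.

\paragraph{The medium responds linearly.} Let $\sigma=\im\delta'$, and for $x\in\R^V$ put
\[
\Phi_0(x)=x^T(\Delta I+L)x-2x^TA\sigma .
\]
We claim that $\min\Phi-\min\Phi_0$ is negligible.

Let $\delta$ minimize $\Phi$. By \eqref{eq:dominant}, $0\ge\Phi(\delta)\ge\frac\Delta2\|\delta\|_2^2-2\|f\|_2\|\delta\|_2$, so $\|\delta\|_2\le8P\Delta^{-1/2}$. Let $x_i=\im\delta_i$ at regular sites and $x_i=0$ elsewhere. At regular sites $\re\delta_i=-|\delta_i|^2/2$, and there are only $O(P^3)$ ballast sites. Hence $\|\delta-\iota x\|_1=O(P^3\Delta^{-1/2})$. The vectors $f$, $A\delta$ and $Ax$ have entries $O(P)$. So replacing $\delta$ by $\iota x$ changes the last two terms of $\Phi$ negligibly. The first term is at least $\sum_i(\Delta+\deg_i)x_i^2-O(P^3)\|x\|_2^2$. Thus $\min\Phi\ge\Phi_0(x)$ up to a negligible error.

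Conversely, let $x=(\Delta I+L)^{-1}A\sigma$ be the minimizer of $\Phi_0$. The matrix $W=I-L/\Delta$ is symmetric and stochastic, and
\begin{equation}\label{eq:neumann}
(\Delta I+L)^{-1}=\Delta^{-1}\sum_{q\ge2}2^{1-q}\,W^{q-2}.
\end{equation}
Hence $\|x\|_\infty\le P/\Delta$ and $\|x\|_2\le P\Delta^{-1/2}$. Take $\delta_i=e^{\iota x_i}-1$ at regular sites and $\delta_i=0$ elsewhere. This choice is feasible, and it has $|\delta_i|\le|x_i|$ and $\|\delta-\iota x\|_1=O(P^4/\Delta)$. The same estimates give $\Phi(\delta)\le\Phi_0(x)$ up to a negligible error. This proves the claim.

\paragraph{The kernel.} By \eqref{eq:neumann},
\[
\min\Phi_0=-\sum_{q\ge2}2^{1-q}\,\sigma^T\frac{AW^{q-2}A}\Delta\,\sigma .
\]
The entries of $AW^{q-2}A/\Delta$ lie in $[0,1]$, so the terms with $q>P/2$ are negligible. A row of $W$ equals the corresponding row of $A/\Delta$ unless its site is within $k$ of the boundary. The defect sites are at distance at least $(P-1)k$ from the boundary. So for $q\le P/2$, the entry at two defect sites $i,i'$ is
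\[
\prod_{c=1}^d b_q(i_c-i'_c),
\]
where $b_1$ is the indicator of $\{-k,\dots,k\}$ and $b_{q+1}(u)$ is the average of $b_q$ over $\{u-k,\dots,u+k\}$.

Now $b_2(u)=(1-|u|/(2k+1))_+=\beta_2(u/k)+O(1/k)$. For $q\ge2$ the function $\beta_q$ is $1$-Lipschitz, so comparing averages with integrals gives $b_q(u)=\beta_q(u/k)+O(q/k)$ by induction. By \eqref{eq:R} and the Lipschitz continuity of $R$,
\[
\min\Phi_0=-\sum_{a,b}R(p_a-p_b)\im g_a\im g_b
\]
up to a negligible error, uniformly in the values $g_a$. Substituting this into \eqref{eq:split} and minimizing over the $g_a$ shows that $(F^\star-F_0)/\lambda-\min H$ is negligible. By the choice of $k$, it is at most $1/P$ in absolute value. \qed

\end{document}
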